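\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\bT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\title{\bf A Short Proof of the Minimax Design Theorem for Spillover and Carryover Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes respond both to the treatments of other units and to earlier treatments, an experimenter has to decide at which times to randomize. Yu, Ma and Liu showed that the times minimizing the worst-case risk of the Horvitz--Thompson estimators of direct and spillover effects are found by minimizing an explicit piecewise quadratic criterion. Their proof rests on a long case analysis. We give a short, self-contained proof. One weighted sum of squared overlaps of intervals bounds both the worst-case risk and the criterion from below, and one inequality shows that both bounds are exact wherever this sum is smallest. The argument covers every population size, horizon, carryover order and weighting of the effects. The explicit optimal designs then follow by minimizing a parabola over the integers.
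\end{abstract}

\noindent{\it Keywords:} carryover effects; double counting; Horvitz--Thompson estimator; minimax optimal design; spillover effects.

\section{Introduction}

Randomized experiments are usually analyzed through potential outcomes \citep{rubin1974}, and the simplest analyses let each outcome depend on a single treatment. Experiments that follow an interacting population over time violate this premise in two ways. A unit may respond to the treatments of its peers, which gives rise to spillover effects, and it may respond to past treatments, which gives rise to carryover effects.

Each phenomenon has its own literature. For interference between units, \citet{hudgens2008} separated direct from spillover effects by randomizing in two stages, and \citet{aronow2017} developed inverse probability weighting for general exposures. For dependence over time, \citet{bojinov2019} gave a design-based analysis of time series experiments, and \citet{basse2023} obtained minimax designs under habituation.

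Carryover makes the timing of randomization a design problem. Frequent randomization supplies many independent assignments, but it makes long runs of one treatment rare. \citet[Theorem~2]{bojinov2023} settled this trade-off for a single unit by reducing the minimax problem to the minimization of an explicit function of the randomization times. \citet{missault2025} used the same function for several units without spillover. \citet[Theorem~2]{yu2025} extended the reduction to two-stage experiments with both spillover and carryover effects, and their theorem is the subject of this paper. More recent work optimizes over other families of designs, such as random-switch and cycle-switch designs \citep{guo2026} and switchbacks with random durations \citep{hu2026}.

The only proof of the theorem of \citet{yu2025} that we know is the original one, which follows the plan of \citet{bojinov2023}. It computes second moments and finds the least favorable outcomes by successive rearrangements (their Lemmas~S1--S2). It then excludes short end intervals, excludes short pairs of adjacent intervals, and evaluates the risk of the remaining designs (their Lemmas~S3--S5). These last three steps distinguish 21 cases, according to how time points and decision points are placed.

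We shorten both parts. The least favorable outcomes come from conditioning and the Cauchy--Schwarz inequality. For the design problem, we count the pairs of times affected by each randomization, where the earlier proofs count the randomizations affecting each pair of times. This produces a sum of squares that is a lower bound for every design, and the three terms of the criterion can be read off from it. Deleting a decision point merges two overlapping intervals, so both exclusions follow from the identity
\[
(u+w+v)^2-(u+w)^2-(w+v)^2=2uv-w^2 .
\]

The theorem, its corollary and the form of the least favorable outcomes are due to \citet{yu2025}. The idea of improving a design by deleting a decision point, and the class of designs to which it leads, go back to \citet{bojinov2023}. Computing a covariance by conditioning on shared variables is a classical device \citep{hoeffding1948}, as is expanding a convex sequence in the functions $(j-k)^+$. Our contribution is the common lower bound and the short argument that it permits. No result from these papers is assumed in the proofs.

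Section~\ref{sec:setup} describes the experiment, Section~\ref{sec:design} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the Supplementary Material.

\section{Framework and notation}
\label{sec:setup}

\subsection{Notation and assumptions}

We work in the framework of \citet{yu2025}. There are $N\geq1$ units, observed at times $1,\ldots,T$, and the order of carryover is a known integer $p$ with $0\leq p<T$. At time $t$, unit $i$ has treatment status $Z_{i,t}\in\{0,1\}$, and all units share a treated probability $Q_t\in\{q_1,q_2\}$, where $q_1$ and $q_2$ are distinct numbers in $(0,1)$. We write $[s,t]$ for the set of integers from $s$ to $t$, which is empty if $s>t$, and put $H=[p+1,T]$. Further, $x^+=\max(x,0)$, $I(\cdot)$ is an indicator, and $\one$ is the vector of $p+1$ ones.

\begin{assumption}[Non-anticipativity]\label{as:first}
Outcomes at time $t$ do not depend on assignments after time $t$.
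\end{assumption}

\begin{assumption}[$p$-carryover effects]
Outcomes at time $t\in H$ do not depend on assignments before time $t-p$.
\end{assumption}

\begin{assumption}[Stratified interference]
The assignments of other units affect unit $i$ only through the treated probabilities.
\end{assumption}

For $t\in H$, these assumptions let us write the potential outcomes as $Y_{i,t}(\mathbf q,\mathbf z)$, where $\mathbf q\in\{q_1,q_2\}^{p+1}$ and $\mathbf z\in\{0,1\}^{p+1}$ list the treated probabilities and the statuses of unit $i$ over the window $[t-p,t]$. The observed outcome $Y_{i,t}$ is the value at the realized paths. Potential outcomes are nonrandom.

\begin{assumption}[Bounded potential outcomes]\label{as:last}
For a constant $B>0$, the array $\mathbb Y$ of potential outcomes belongs to the set $\mathcal Y$ of all arrays with entries of absolute value at most $B$.
\end{assumption}

\subsection{Causal effects}

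Call each of the four pairs $e=(q,z)\in\{q_1,q_2\}\times\{0,1\}$ an exposure. The mean outcome when $e$ is sustained over a whole window is
\[
\mu(q,z)=\frac1{N(T-p)}\sum_{t\in H}\sum_{i=1}^N Y_{i,t}(q\one,z\one).
\]

\textbf{Direct Effect}: For $q=q_1,q_2$, this is $\tau^d(q)=\mu(q,1)-\mu(q,0)$.

\textbf{Spillover Effect}: For $z=0,1$, this is $\tau^s(z)=\mu(q_1,z)-\mu(q_2,z)$.

\subsection{Assignment mechanism}

\textbf{Decision Points}: A design is a set $\bT=\{t_0,\ldots,t_L\}$ of integers with $L\geq0$ and $1=t_0<\cdots<t_L\leq T$. With $t_{L+1}=T+1$, its $l$th interval is $[t_l,t_{l+1}-1]$, of length $d_l=t_{l+1}-t_l$. One draw is made at each decision point and is kept throughout the interval. Different draws are independent.

\textbf{Treated Probability}: The draw at $t_l$ first sets $Q_{t_l}$ to $q_1$ or $q_2$, with probability $1/2$ each. This is the setting $r_{q_1}=r_{q_2}=0.5$ of \citet[Theorem~2]{yu2025}.

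\textbf{Treatment Status}: Given $Q_{t_l}$, the statuses $Z_{1,t_l},\ldots,Z_{N,t_l}$ are independent Bernoulli variables with mean $Q_{t_l}$.

A draw therefore gives a unit the exposure $e$ with probability $1/\lambda_e$, where $\lambda_{(q,1)}=2/q$ and $\lambda_{(q,0)}=2/(1-q)$. Every $\lambda_e$ exceeds $2$.

\section{Minimax optimal design}
\label{sec:design}

\subsection{Causal effect estimators}

Let $I_{i,t}(e)$ indicate that unit $i$ has exposure $e$ at all times in $[t-p,t]$. The estimator of \citet{horvitz1952} for $\mu(e)$ is
\[
\hat\mu(e)=\frac1{N(T-p)}\sum_{t\in H}\sum_{i=1}^N Y_{i,t}\frac{I_{i,t}(e)}{E\{I_{i,t}(e)\}} .
\]
The effects are estimated by $\hat\tau^d(q)=\hat\mu(q,1)-\hat\mu(q,0)$ and $\hat\tau^s(z)=\hat\mu(q_1,z)-\hat\mu(q_2,z)$.

\subsection{Minimax optimal design}

These estimators are unbiased, so their mean squared errors are their variances. For weights $\psi_d,\psi_s\geq0$ with $\psi_d+\psi_s=1$, the combined risk and its normalized worst case are
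\[
\mathcal L(\psi_d,\psi_s)=\psi_d\sum_{q=q_1,q_2}\var\{\hat\tau^d(q)\}+\psi_s\sum_{z=0,1}\var\{\hat\tau^s(z)\},
\qquad
R(\bT)=B^{-2}\max_{\mathbb Y\in\mathcal Y}\mathcal L(\psi_d,\psi_s).
\]
A design is minimax optimal if it minimizes $R$ among all designs.

The constants in the theorem come from one sequence. Put $f(0)=0$ and, for $j\geq1$,
\begin{equation}\label{eq:f}
f(j)=\frac1{(T-p)^2}\Big\{\frac1N\sum_e\lambda_e^j+8\psi_d(\kappa_j-1)^++4\psi_s\kappa_j\Big\},
\qquad \kappa_j=2^j\Big(1-\frac1N\Big).
\end{equation}
Define $\gamma_1^*=f(1)$, $\gamma_2^*=f(2)-2f(1)$ and $\gamma_3^*=f(3)-2f(2)+f(1)$. All three are positive, because
\begin{align*}
N(T-p)^2\gamma_1^*&=\textstyle\sum_e\lambda_e+8\psi_d(N-2)^++8\psi_s(N-1),\\
N(T-p)^2\gamma_2^*&=\textstyle\sum_e\lambda_e(\lambda_e-2)+8\psi_dN\,I(N\geq2),\\
N(T-p)^2\gamma_3^*&=\textstyle\sum_e\lambda_e(\lambda_e-1)^2+(16\psi_d+8\psi_s)(N-1).
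\end{align*}
Finally, let $\mathcal T$ be the class of designs satisfying
\[
p+2\leq t_l\leq T-p\quad\text{and}\quad t_{l+1}-t_{l-1}\geq p\qquad\text{for } l=1,\ldots,L .
\]
The design $\{1\}$ belongs to $\mathcal T$ vacuously.

\begin{theorem}[Minimax optimal design; \citealp{yu2025}]\label{thm:main}
Suppose that Assumptions~\ref{as:first}--\ref{as:last} hold. For a design with $L\geq1$, let
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi(\bT)={}&\Big\{\sum_{l=0}^L(t_{l+1}-t_l)^2+(L-1)p^2+2p(t_L-t_1)\Big\}\gamma_1^*\\
&+Lp^2\gamma_2^*+\sum_{l=2}^L\{(p-t_l+t_{l-1})^+\}^2\gamma_3^*,
\end{split}
\end{equation}
and let $\Phi(\{1\})=(T-p)^2\gamma_1^*$. A design is minimax optimal if and only if it minimizes $\Phi$ among all designs. Moreover, every minimax optimal design lies in $\mathcal T$, and $R=\Phi$ on $\mathcal T$.
\end{theorem}

By Theorem~\ref{thm:main}, it makes no difference whether $\Phi$ is minimized over all designs, as in the statement of \citet{yu2025}, or over $\mathcal T$, as in their proof.

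\begin{remark}
Two details of the original statement need correction.

(i) Formula \eqref{eq:Phi} should not be used at $L=0$, where it gives $\{(T-p)^2-2p^2\}\gamma_1^*$. For example, take $p=1$, $T=4$, $\psi_s=1$, and $N$ so large that $\gamma_2^*<\gamma_1^*$. The formula would select $\{1\}$, with value $7\gamma_1^*$, although $R(\{1\})=9\gamma_1^*>8\gamma_1^*+\gamma_2^*=R(\{1,3\})$. For large $T$ the issue disappears, since splitting the horizon in half beats either value at $\{1\}$.

(ii) Up to a common normalization, our $\gamma_1^*,\gamma_2^*,\gamma_3^*$ are the differences by which \citet{yu2025} define their constants. In their expansions of the third difference, the terms $16N$ and $4(N-1)$ should read $16(N-1)$ and $8(N-1)$.
\end{remark}

The explicit designs of \citet[Corollary~1]{yu2025} follow quickly. Write $\theta^*=\gamma_2^*/\gamma_1^*$ and $c=(1+\theta^*)p^2$.

\begin{corollary}[\citealp{yu2025}]\label{cor:explicit}
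Suppose that Assumptions~\ref{as:first}--\ref{as:last} hold.

(1) If $p=0$, the unique minimax optimal design is $\{1,2,\ldots,T\}$.

(2) If $p>0$, let $a^*$ and $b^*$ be positive integers such that
\begin{equation}\label{eq:ab}
|b^*-c/b^*|\leq1,\qquad |2(a^*-p)-b^*-c/b^*|\leq1 .
\end{equation}
If $T-2a^*$ is a nonnegative multiple of $b^*$, then $\bT^*=\{1,a^*+1,a^*+b^*+1,\ldots,T-a^*+1\}$ is minimax optimal, and it is the only such design when $|b^*-c/b^*|<1$. One may take $(a^*,b^*)=(2p,p)$ if $\theta^*\leq1/p$, and $(a^*,b^*)=(2p+1,p+1)$ if $1/p<\theta^*\leq(3p+2)/p^2$.
\end{corollary}

Solving \eqref{eq:ab} for $b^*$ and $a^*$ gives the two ranges in the original statement.

\section{Conclusion}
\label{sec:conclusion}

The proof gives each term of the minimax criterion a meaning. For a design in $\mathcal T$, the coefficients of $\gamma_1^*$, $\gamma_2^*$ and $\gamma_3^*$ count the ways in which an ordered pair of outcome windows can share one draw, two consecutive draws and three consecutive draws. The units, the treated probabilities and the weights enter only through $f$, and the design argument uses only that $f$ is increasing and convex with $f(0)=0$. It therefore applies to any other assignment mechanism whose worst-case covariances are such a function of the number of shared draws. We have not revisited the separate results of \citet{yu2025} on unequal selection probabilities and on asymptotic inference.

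\section*{Supplementary Material}

Section~\ref{sec:proof} below proves Theorem~\ref{thm:main}, and Section~\ref{sec:proofcor} proves Corollary~\ref{cor:explicit}.

\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\Large\bf Supplementary Material for ``A Short Proof of the Minimax Design Theorem for Spillover and Carryover Effects''
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

For $t\in H$, let $F_t$ be the set of indices $l$ for which the $l$th interval meets the window $[t-p,t]$. It consists of consecutive integers. The number of draws shared by times $t$ and $t'$ is $J_{t,t'}=|F_t\cap F_{t'}|$. Sums over $t,t'$ run over all ordered pairs in $H$, including those with $t=t'$.

\begin{lemma}[Worst-case risk]\label{lem:risk}
Every design satisfies $R(\bT)=\sum_{t,t'}f(J_{t,t'})$.
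\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
By scaling, take $B=1$. Fix one of the four effects, say $\mu(e)-\mu(e')$. For $F\subseteq[0,L]$ and $y=(a_i,b_i)_{i=1}^N$ with $|a_i|,|b_i|\leq1$, define
\[
W_i^F(e)=\prod_{l\in F}\lambda_eI\{(Q_{t_l},Z_{i,t_l})=e\},
\qquad
X_F(y)=\frac1N\sum_{i=1}^N\{a_iW_i^F(e)-b_iW_i^F(e')\}.
\]
The estimator of the effect is $(T-p)^{-1}\sum_{t\in H}X_{F_t}(y_t)$, where $y_t$ lists the potential outcomes at time $t$ under sustained exposure to $e$ and to $e'$.

The factors of each $W_i^F(e)$ are independent and have mean one. Hence, given the draws indexed by $F=F_t\cap F_{t'}$, the variables $X_{F_t}(y_t)$ and $X_{F_{t'}}(y_{t'})$ are independent with means $X_F(y_t)$ and $X_F(y_{t'})$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:cov}
\cov\{X_{F_t}(y_t),X_{F_{t'}}(y_{t'})\}=\cov\{X_F(y_t),X_F(y_{t'})\}\leq\max_y\var\{X_F(y)\},
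\end{equation}
with equality if $y_t=y_{t'}$ is a maximizer. Both sides vanish if $F$ is empty.

Let $j=|F|\geq1$. One draw cannot give two different exposures to one unit, or two different treated probabilities to two units. Multiplying over the $j$ draws, we get
\[
E\{W_i^F(q,z)W_k^F(q',z')\}=
\begin{cases}
\lambda_{(q,z)}^j,& (i,q,z)=(k,q',z'),\\
2^j,& i\neq k\text{ and }q=q',\\
0,&\text{otherwise.}
\end{cases}
\]
Put $\delta_i=a_i-b_i$, so that $X_F(y)$ has mean $\bar\delta=N^{-1}\sum_i\delta_i$, and put
\[
D=\frac1{N^2}\sum_{i=1}^N(\lambda_e^ja_i^2+\lambda_{e'}^jb_i^2)\leq\frac{\lambda_e^j+\lambda_{e'}^j}{N}.
\]
For a direct effect, the inequality $\sum_{i\neq k}\delta_i\delta_k=N^2\bar\delta^2-\sum_i\delta_i^2\leq N(N-1)\bar\delta^2$ yields
\[
\var\{X_F(y)\}=D+\frac{2^j}{N^2}\sum_{i\neq k}\delta_i\delta_k-\bar\delta^2\leq D+(\kappa_j-1)\bar\delta^2\leq D+4(\kappa_j-1)^+.
\]
For a spillover effect,
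\[
\var\{X_F(y)\}=D+\frac{2^j}{N^2}\sum_{i\neq k}(a_ia_k+b_ib_k)-\bar\delta^2\leq D+2\kappa_j .
\]

A single array attains all these bounds, including \eqref{eq:cov}, for all four effects and all $t,t'$. If $N\geq2$, then $\kappa_j\geq1$, and we take $Y_{i,t}(q\one,z\one)=2z-1$. If $N=1$, then $\kappa_j=0$, and we take $Y_{i,t}(q\one,z\one)=1$. Each exposure occurs in one direct effect and one spillover effect. The weighted sum of the four maximal variances is therefore $(T-p)^2f(j)$, and summing over $t,t'$ completes the proof.
\end{proof}

The times affected by the $l$th draw form the interval
\[
S_l=\{t\in H:l\in F_t\}=[t_l,\,t_{l+1}+p-1]\cap H .
\]
We compare both $R$ and $\Phi$ with
\begin{equation}\label{eq:G}
G(\bT)=\gamma_1^*\sum_{l=0}^{L}|S_l|^2+\gamma_2^*\sum_{l=1}^{L}|S_{l-1}\cap S_l|^2+\gamma_3^*\sum_{l=1}^{L-1}|S_{l-1}\cap S_{l+1}|^2,
\end{equation}
in which the overlaps are
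\begin{equation}\label{eq:overlap}
S_{l-1}\cap S_l=[t_l,\,t_l+p-1]\cap H,\qquad S_{l-1}\cap S_{l+1}=[t_{l+1},\,t_l+p-1]\cap H .
\end{equation}

\begin{lemma}[Common lower bound]\label{lem:bound}
Every design satisfies (1) $R(\bT)\geq G(\bT)$ and (2) $\Phi(\bT)\geq G(\bT)$. Both are equalities if $\bT\in\mathcal T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
(1) Fix $k\geq0$ and count the triples $(t,t',l)$ for which $l$ and $l+k$ both lie in $F_t\cap F_{t'}$. Since this set consists of $J_{t,t'}$ consecutive integers,
\[
\sum_{l=0}^{L-k}|S_l\cap S_{l+k}|^2=\sum_{t,t'}(J_{t,t'}-k)^+ .
\]
Thus $G(\bT)=\sum_{t,t'}g(J_{t,t'})$, where $g(j)=\gamma_1^*j+\gamma_2^*(j-1)^++\gamma_3^*(j-2)^+$. The function $g$ agrees with $f$ at $j=0,1,2,3$ and is affine for $j\geq2$, while each term of \eqref{eq:f} is convex for $j\geq1$. Hence $f\geq g$, and Lemma~\ref{lem:risk} gives $R\geq G$. A window meeting four intervals, indexed $l-2,\ldots,l+1$, contains both $t_{l-1}-1$ and $t_{l+1}$, which forces $t_{l+1}-t_{l-1}<p$. On $\mathcal T$, therefore, every $J_{t,t'}$ is at most $3$, and $R=G$.

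(2) If $L=0$, then $S_0=H$ and $\Phi=G$. Let $L\geq1$. We have $S_0\subseteq[p+1,t_1+p-1]$, $S_L\subseteq[t_L,T]$, and $S_l\subseteq[t_l,t_{l+1}+p-1]$ for $0<l<L$. Replacing these sets by the larger intervals, and dropping ``$\cap H$'' in \eqref{eq:overlap}, gives
\begin{equation}\label{eq:Phi2}
G(\bT)\leq\gamma_1^*\Big\{d_0^2+\sum_{l=1}^{L-1}(d_l+p)^2+d_L^2\Big\}+\gamma_2^*Lp^2+\gamma_3^*\sum_{l=1}^{L-1}\{(p-d_l)^+\}^2=\Phi(\bT),
\end{equation}
where the last step uses $\sum_{l=1}^{L-1}d_l=t_L-t_1$. On $\mathcal T$, all the larger intervals already lie in $H$, so the replacements change nothing.
\end{proof}

\begin{lemma}[Deleting a decision point]\label{lem:delete}
Every minimizer of $G$ belongs to $\mathcal T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Deleting $t_l$, where $1\leq l\leq L$, replaces $S_{l-1}$ and $S_l$ by their union. Put
\[
u=|S_{l-1}\setminus S_l|\leq d_{l-1},\qquad v=|S_l\setminus S_{l-1}|\leq d_l,\qquad w=|S_{l-1}\cap S_l| .
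\]
The first sum in \eqref{eq:G} changes by $(u+w+v)^2-(u+w)^2-(w+v)^2=2uv-w^2$. By \eqref{eq:overlap}, the other two sums do not increase. Indeed, they lose the terms involving $t_l$, and the only new term, present when $1<l<L$, comes from the subset $[t_{l+1},t_{l-1}+p-1]\cap H$ of the lost set $[t_{l+1},t_l+p-1]\cap H$ in the third sum. So the deletion strictly decreases $G$ whenever $2uv<w^2$.

Every design outside $\mathcal T$ has such an $l$. If $t_1\leq p+1$, then $p+1\in S_0\subseteq S_1$, so $u=0<w$ at $l=1$. If $t_L\geq T-p+1$, then $T\in S_L\subseteq S_{L-1}$, so $v=0<w$ at $l=L$. Otherwise $w=p$ for every $l$, and some $l$ has $u+v\leq t_{l+1}-t_{l-1}<p$, so $2uv\leq(u+v)^2<w^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At a minimizer of $G$, Lemmas~\ref{lem:bound} and~\ref{lem:delete} give $R=\Phi=\min G$. At any other design, Lemma~\ref{lem:bound} shows that $R$ and $\Phi$ both exceed $\min G$. Hence $R$, $\Phi$ and $G$ have the same minimizers. These lie in $\mathcal T$, on which $R=G=\Phi$.
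\end{proof}

\section{Proof of Corollary~\ref{cor:explicit}}
\label{sec:proofcor}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(1) For $p=0$, we have $\Phi(\bT)=\gamma_1^*\sum_ld_l^2\geq\gamma_1^*T$, with equality exactly when every $d_l=1$.

(2) Put $x_l=d_l-pI(l=0)-pI(l=L)$. These integers sum to $T-2p$. Let $h(x)=(x-b^*)(x-c/b^*)$. By the expression for $\Phi$ in \eqref{eq:Phi2}, or by its definition if $L=0$,
\begin{equation}\label{eq:parabola}
\Phi(\bT)/\gamma_1^*\geq\sum_{l=0}^L(x_l+p)^2+\theta^*Lp^2=\sum_{l=0}^Lh(x_l)+C,
\end{equation}
where $C=(2p+b^*+c/b^*)(T-2p)-\theta^*p^2$ does not depend on the design. Equality holds if $d_l\geq p$ for $0<l<L$.

The conditions \eqref{eq:ab} say that the integers $b^*$ and $a^*-p$ are within $1/2$ of the vertex of the parabola $h$. Both therefore minimize $h$ over the integers, and the minimum is $h(b^*)=0$. Hence $\Phi\geq\gamma_1^*C$ for every design. Under $\bT^*$, each $x_l$ equals $b^*$ or $a^*-p$. Also $b^*\geq p$, since $b^*(b^*+1)\geq c\geq p^2$. Thus $\Phi(\bT^*)=\gamma_1^*C$, and $\bT^*$ is minimax optimal by Theorem~\ref{thm:main}.

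If $|b^*-c/b^*|<1$, then $b^*$ is the only integer zero of $h$. By \eqref{eq:parabola}, an optimal design then has every $x_l=b^*$, which determines it. Finally, the first condition in \eqref{eq:ab} reads $b^*(b^*-1)\leq(1+\theta^*)p^2\leq b^*(b^*+1)$, and it implies the second when $a^*=b^*+p$. Taking $b^*=p$ and $b^*=p+1$ gives the two stated ranges of $\theta^*$.
\end{proof}

\end{document}
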